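# Saddle avoidance and almost everywhere biquadratic convergence of the three-step Levenberg–Marquardt line search method for classes of analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amini and Rostami globalized Yang's three-step Levenberg–Marquardt method by a nonmonotone backtracking line search. Their global theorem gives only $\liminf\|J_k^TF_k\|=0$, and their biquadratic rate presupposes convergence to a root. We strengthen these conclusions for real analytic $F$ without changing the algorithm. Suppose that the nonmonotonicity tolerances are nonincreasing and that the backtracking factor is below $2^{-2/3}$, as in the original implementation. Then, for all but countably many damping constants and almost every starting point, a bounded run either drives the residual to zero or converges to a stationary point. That point is a local minimizer of $\|F\|$ whenever $J^TF$ satisfies a local error bound there. For one explicit tolerance sequence, all strict saddles are avoided in the same sense, with any backtracking factor and no error bound. With either choice of parameters and every damping constant, the method converges to a root of every nonconstant complex polynomial in one variable from almost every starting point, biquadratically if the root is simple.

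*Keywords:* Nonlinear equations, Levenberg–Marquardt method, Nonmonotone line search, Strict saddle, Local error bound, Global and biquadratic convergence.

## 1. Introduction

This paper concerns the system

$$F(x)=0, \tag{1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is smooth with Jacobian $J$. We write $X^*$ for the set of roots, $\phi=\frac12\|F\|^2$ for the merit function and $g=J^TF$ for its gradient. The Levenberg–Marquardt (LM) step at $x_k$ solves

$$(J_k^TJ_k+\lambda_kI)d=-J_k^TF_k .$$

Yamashita and Fukushima [18] and Fan and Yuan [8] showed that suitable choices of $\lambda_k$ give quadratic convergence under a local error bound, which permits singular Jacobians. Fan [6] reused the matrix for a second step and obtained order three. Yang [19] added a third step and obtained order four. With $m$ steps the order is $m+1$ [7]. Line search versions were given by Zhou [20] for two steps and by Amini and Rostami [3] for three steps, both starting from the nonmonotone rule of Li and Fukushima [11]. Chen and Ma [5] treated $m$ steps.

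The global and local theorems for these methods do not meet. The global theorem [3, Theorem 3.4] states that $\liminf\|g_k\|=0$, whereas the biquadratic rate [3, Theorem 4.9] needs iterates that converge to a root. Stationarity theorems, including later ones such as those of [2], allow convergence to a saddle point of $\phi$. They therefore do not guarantee a root even when every local minimizer of $\phi$ is a root, as is the case for a complex polynomial.

Gradient descent is known to avoid strict saddles from almost every starting point for constant steps [10] and for certain step sequences fixed in advance [14, 15]. A line search is harder to analyse, because its steps depend discontinuously on the starting point. Muşat and Boumal [13] discuss this obstacle and overcome it by modifying the Armijo rule so that the step eventually becomes constant. The line search of [3] is not of that kind. It restarts from the unit step at every iteration, and its step changes infinitely often on the way to a stationary point that is not a root.

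Our aim is to connect the two theorems of [3] for the algorithm as it stands. We assume that $F$ is real analytic and that the line search parameters satisfy condition (P1) or (P2) of Section 2. The parameters used in [3] satisfy (P1). We prove the following.

1. For all but countably many damping constants $\mu$ and almost every $x_0$, a bounded run whose residual does not tend to zero converges to a stationary point. This point is a local minimizer if $g$ satisfies a local error bound there. Under (P2), its Hessian is positive semidefinite even without that bound (Theorem 3.9).
2. For every nonconstant complex polynomial in one variable and every $\mu>0$, almost every run converges to a root. The convergence is biquadratic if the root is simple (Theorem 5.3).
3. For almost every affine perturbation of a complex polynomial system of superlinear growth, and all but countably many $\mu$, almost every run converges biquadratically to a root (Theorem 5.4).

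The main new argument counts step sequences. Consider runs that approach a saddle and whose starting points differ only in unstable directions. We show that, given the earlier steps, the time at which the step drops below $r^i$ can take at most two values, where $r$ is the backtracking factor. The starting points thus fall into $O(2^i)$ classes, and each class has diameter $O(r^{3i/2})$.

The other tools are known. Invariant cones are standard in stable manifold theory, and the passage from local to global null sets follows [10, 13]. The local order four is due to [19, 3], and we do not raise it. Almost everywhere convergence to complex roots is also known for specially designed methods, such as those of Hirsch and Smale [9], Shub and Smale [16], and Truong [17], the last of which uses the Hessian of $\phi$. To our knowledge, no result of this kind was available for the multi-step LM methods above.

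Section 2 recalls the algorithm. Section 3 contains the global analysis and Section 4 the biquadratic rate. Section 5 treats complex equations.

## 2. The three-step modified Levenberg–Marquardt algorithm

Put $\ell(t)=t$ for $0<t\le1$ and $\ell(t)=t^{1/t}$ for $t\ge1$. Both one-sided derivatives at $1$ equal $1$, so $\ell$ is $C^1$. Where $F(x)\ne0$, define

$$\lambda(x)=\mu\,\ell(\|F(x)\|),\qquad M(x)=J(x)^TJ(x)+\lambda(x)I,\qquad B(x)=M(x)^{-1}J(x)^T,$$

$$d_1=-B(x)F(x),\qquad d_2=-B(x)F(x+d_1),\qquad d_3=-B(x)F(x+d_1+d_2).$$

We denote the LM step $d_1$ by $v(x)$ and the sum $d_1+d_2+d_3$ by $s(x)$. A subscript $k$ on a function means evaluation at $x_k$. The following is Algorithm 2.1 of [3] with stopping tolerance zero.

**Algorithm 2.1.**

**Input:** $x_0\in\mathbf R^n$; $\mu,\gamma,\sigma_1,\sigma_2>0$; $r,\rho\in(0,1)$; positive numbers $\epsilon_k$ with $\sum\epsilon_k<\infty$. Set $k=0$.

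**Step 1.** If $g_k=0$, stop.

**Step 2.** If

$$\|F(x_k+s_k)\|\le\rho\|F_k\|, \tag{2}$$

put $d_k=s_k$ and $\alpha_k=1$, and go to Step 4.

**Step 3.** Put $d_k=s_k$ if $g_k^Ts_k\le-\gamma$, and $d_k=v_k$ otherwise. Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with

$$\|F(x_k+\alpha d_k)\|^2\le(1+\epsilon_k)\|F_k\|^2-\sigma_1\alpha^2\|d_k\|^2-\sigma_2\alpha^2\|F_k\|^2. \tag{3}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

The sequence produced is called a *run*. We consider two choices of parameters.

**(P1)** The sequence $\{\epsilon_k\}$ is nonincreasing and $r<2^{-2/3}\approx0.63$.

**(P2)** The factor $r\in(0,1)$ is arbitrary. The indices $0,1,2,\dots$ are split into consecutive blocks $I_1,I_2,\dots$, where $I_i$ has $\lceil r^{-2i}/i^2\rceil$ elements, and $\epsilon_k=\sigma_2r^{2i+1}$ for $k\in I_i$.

**Remark 2.1.** The values $r=0.5$ and $\epsilon_k=0.5^k/10$ used in [3] satisfy (P1). The sequence in (P2) is summable, because block $I_i$ contributes at most $\sigma_2(r/i^2+r^{2i+1})$.

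We shall use (3) in another form. Since $g=-Mv$, Taylor's formula gives

$$Q_\alpha(x):=\frac{\|F(x)\|^2-\|F(x+\alpha v)\|^2-\sigma_1\alpha^2\|v\|^2}{\alpha\|F(x)\|^2}=v^TN(x,\alpha)v, \tag{4}$$

where $v=v(x)$ and

$$N(x,\alpha)=\frac1{\|F(x)\|^2}\Big(2M(x)-\sigma_1\alpha I-2\alpha\int_0^1(1-t)\nabla^2\phi(x+t\alpha v)\,dt\Big).$$

The symmetric matrix $N$ is $C^1$ in $(x,\alpha)$, and $N(x,0)$ is positive definite. For $d_k=v_k$, the test (3) is equivalent to

$$Q_\alpha(x_k)\ge T_k(\alpha):=\sigma_2\alpha-\epsilon_k/\alpha . \tag{5}$$

## 3. Global convergence

The following assumption is in force for the rest of the paper.

**Assumption 3.1.** $F$ is real analytic on $\mathbf R^n$ and $\|F\|$ is not constant.

The terms "null" and "almost every" refer to Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line. A nonzero analytic function on a connected open set has a null zero set, so $Z=\{x:g(x)=0\}$ is null.

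**Definition 3.1.** A point $\hat x\in Z$ is a *strict saddle* if $\nabla^2\phi(\hat x)$ has a negative eigenvalue. The *gradient error bound* holds at $\hat x$ if $\|g(x)\|\ge c\,\mathrm{dist}(x,Z)$ for all $x$ near $\hat x$.

The gradient error bound holds if $\nabla^2\phi(\hat x)$ is nonsingular, and it also allows nonisolated stationary points. A strict saddle is never a root.

We use two published results on analytic functions. The first is the Łojasiewicz inequality [12]: near each $\hat x\in Z$,

$$|\phi(x)-\phi(\hat x)|^{\vartheta}\le C\|g(x)\|\quad\text{for some }\vartheta\in(\tfrac12,1). \tag{6}$$

The second is due to Absil, Mahony and Andrews [1]: a bounded sequence converges if, for all large $k$, we have $\phi_{k+1}<\phi_k$ and $\phi_k-\phi_{k+1}\ge c\|g_k\|\|x_{k+1}-x_k\|$.

**Lemma 3.1.** *Along an infinite bounded run, $\|F_k\|$ converges. If its limit is positive, then $x_k$ converges to a point of $Z$ and $\alpha_k\to0$. In that case, for all large $k$, Step 3 is executed with $d_k=v_k$ and*

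$$\phi_k-\phi_{k+1}\ge c\,\alpha_k\|g_k\|^2. \tag{7}$$

**Proof.** By (2) and (3), the sequence $\|F_k\|^2/\prod_{j<k}(1+\epsilon_j)$ is nonincreasing. Hence $\|F_k\|$ converges.

Suppose that the limit is positive. Then (2) holds only finitely often, and (3) gives $\alpha_k\to0$. The iterates lie in a compact subset of $\{F\ne0\}$, so $d_k$, $M_k$ and $M_k^{-1}$ are bounded. For large $k$ the trial step $\alpha_k/r$ was rejected. Expanding the left side of (3) at this step yields

$$-g_k^Td_k\le C\alpha_k\to0 .$$

Consequently the choice $d_k=s_k$ is made only finitely often. For $d_k=v_k$ we have $-g_k^Td_k=g_k^TM_k^{-1}g_k\ge c\|g_k\|^2$, so $g_k\to0$.

Finally, $\phi_k-\phi_{k+1}\ge\alpha_kg_k^TM_k^{-1}g_k-C\alpha_k^2\|g_k\|^2$, which gives (7) for large $k$. Since $\|x_{k+1}-x_k\|\le C\alpha_k\|g_k\|$, the run converges by [1]. □

**Lemma 3.2.** *Let (P2) hold. Along an infinite bounded run with $\lim\|F_k\|>0$, we have $\alpha_k=r^{i+1}$ for all $k\in I_i$ and all large $i$.*

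**Proof.** Let $\hat x$ be the limit of the run, and let $k\in I_i$ with $i$ large. Then $Q_{r^{i+1}}(x_k)\ge0>T_k(r^{i+1})$, so $\alpha_k\ge r^{i+1}$.

Put $\delta_k=\phi_k-\phi(\hat x)>0$. By (6), (7) and the convexity of $t^{1-2\vartheta}$, for all large $j$,

$$\delta_{j+1}^{1-2\vartheta}-\delta_j^{1-2\vartheta}\ge(2\vartheta-1)\delta_j^{-2\vartheta}(\delta_j-\delta_{j+1})\ge c\alpha_j .$$

Summing over $I_{i-1}$ gives $\delta_k^{1-2\vartheta}\ge c\,r^{-i}/i^2$. As $0<2\vartheta-1<1$, it follows that $\delta_k=o(r^i)$.

Next, $\|g_{j+1}-g_j\|\le C\alpha_j\|g_j\|$, so (7) implies

$$\|g_j\|^2-\|g_{j+1}\|^2\le C(\delta_j-\delta_{j+1}).$$

Summing over $j\ge k$ gives $\|g_k\|^2\le C\delta_k$. Hence $Q_{\alpha_k}(x_k)=o(r^i)$ by (4). But $T_k(\alpha)\ge\sigma_2(1-r)r^i$ for $\alpha\ge r^i$. Thus (5) forces $\alpha_k<r^i$. □

Each iteration applies one of the countably many maps

$$G(x)=x+r^iv(x)\quad\text{or}\quad G(x)=x+r^is(x),\qquad i\ge0, \tag{8}$$

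which are defined on $\{F\neq0\}$. They are analytic on the open set $\Omega=\{x:\|F(x)\|\notin\{0,1\}\}$, whose complement is null. We call $\mu$ *regular* if, for every map in (8), $\det DG$ does not vanish identically on any component of $\Omega$.

**Lemma 3.3.** *For given $F$ and $r$, all but countably many $\mu>0$ are regular. If $\mu$ is regular and $Y$ is null, then for almost every $x_0$ no iterate belongs to $Y$.*

**Proof.** Fix a map in (8) and a point of a component of $\Omega$. With $t=1/\mu$ we have

$$B=t\,\big(tJ^TJ+\ell(\|F\|)I\big)^{-1}J^T .$$

Hence $\det DG$ at the chosen point is analytic in $t\in[0,\infty)$ and equals $1$ at $t=0$. It therefore has at most countably many zeros. There are countably many maps and components, which proves the first claim.

For regular $\mu$, each $G$ is a local diffeomorphism outside a null set, so preimages of null sets under $G$ are null. The same holds for the countably many finite compositions of these maps. □

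We now study the algorithm near a point $\hat x\in Z$ with $F(\hat x)\ne0$. Up to the end of Lemma 3.8, we use the inner product $\langle u,w\rangle=u^TN(\hat x,0)w$ and write $|\cdot|$ for its vector and operator norms. The weight in the next assumption lets us treat strict saddles together with the degenerate points of Section 5.

**Assumption 3.2.** There are an integer $\nu\ge0$ and a self-adjoint operator $A$ with a negative eigenvalue for which the following holds. Put $\omega(x)=|x-\hat x|^\nu$, with $\omega\equiv1$ if $\nu=0$. For every $\eta\in(0,1)$ there is an open convex set $U\subset\{|x-\hat x|<\eta\}$ on which $F\ne0$, $\omega>0$ and

(a) $|Dv(x)+\omega(x)A|\le\eta\,\omega(x)$ and $|v(x)|\le\eta\,\omega(x)$;

(b) $|P_0v(x)|\le\eta|v(x)|$, where $P_0$ is the orthogonal projection onto $\ker A$.

Under (P2), part (b) is not required.

Lemmas 3.4–3.8 are proved under this assumption, for a sufficiently small fixed $\eta$. All constants in them, including those in $O(\cdot)$, are independent of $\eta$.

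Let $E^-$ be the sum of the eigenspaces of $A$ for negative eigenvalues. Write $w=w^-+w^+$ with $w^-\in E^-$ and $w^+\perp E^-$. Let $a$ be the least modulus of a nonzero eigenvalue of $A$, and put $\kappa=8\eta/a\le1$.

For $x,y\in U$, let $\bar\omega(x,y)$ be the mean of $\omega$ on the segment $[x,y]$. Integrating (a) gives

$$v(x)-v(y)=-\bar\omega(x,y)(A+R)(x-y),\qquad|R|\le\eta, \tag{9}$$

where $R$ depends on $x$ and $y$. Moreover,

$$2^{-\nu-2}\max\{\omega(x),\omega(y)\}\le\bar\omega(x,y)\le\max\{\omega(x),\omega(y)\}\le1. \tag{10}$$

For the lower bound, take the quarter of the segment next to the endpoint farther from $\hat x$. There the distance to $\hat x$ is at least half that of the endpoint.

If $\nu\ge1$, then (a) gives $|v(x)|\le\eta|x-\hat x|$. Thus, for every $\nu$, if $x,y\in U$ and $|y-x|=O(\eta)|v(x)|$, then

$$\omega(y)=(1+O(\eta))\,\omega(x),\qquad|v(y)-v(x)|=O(\eta)|v(x)|. \tag{11}$$

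Let $x\in U$ and $0<\alpha\le\eta$. Since $N$ is $C^1$, (4) and (a) give

$$Q_\alpha(x)=(1+O(\eta))|v(x)|^2 \tag{12}$$

and $DQ_\alpha(x)w=-2\omega(x)\langle Av(x),w\rangle+O(\eta)\,\omega(x)|v(x)||w|$. Here the term containing the derivative of $N$ is absorbed by means of $|v|\le\eta\omega$. For $x,y$ as in (11), integration yields

$$Q_\alpha(y)-Q_\alpha(x)=-2\omega(x)\langle Av(x),y-x\rangle+O(\eta)\,\omega(x)|v(x)||y-x|. \tag{13}$$

Start the algorithm at a point $x_K$ with iteration counter $K$. We call the run *trapped* if it is infinite, $v_k\to0$, and for every $k\ge K$:

- $x_k\in U$;
- Step 3 is executed with $d_k=v_k$ and gives $\alpha_k\le\eta$.

Under (P2) we also require $\alpha_k=r^{i+1}$ whenever $k\ge K$ and $k\in I_i$. Let $S_K$ be the set of points $x_K$ whose run is trapped. The iteration maps are Borel, so $S_K$ is a Borel set. Note that $v_k\ne0$ along an infinite run.

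When two runs are compared, the second carries primes and $\Delta_k=x_k-x_k'$.

**Lemma 3.4.** *(a) A trapped run satisfies $\sum\alpha_k\omega_k=\infty$ and $|v_k^-|\le\kappa|v_k|$.*

*(b) Suppose that two trapped runs satisfy $\Delta_K\in E^-$ and $\alpha_k=\alpha_k'$ for $K\le k<m$. Then*

$$|\Delta_m^+|\le\kappa|\Delta_m^-|,\qquad|\Delta_m|\ge|\Delta_K|\prod_{k=K}^{m-1}(1+c\,\alpha_k\omega_k).$$

**Proof.** Let $\xi\in\{\kappa,1/\kappa\}$, $0\le\tau\le\eta$, $|R|\le\eta$ and $\tilde w=w-\tau(A+R)w$. We claim that

$$|w^+|\le\xi|w^-|\ \Longrightarrow\ |\tilde w^+|\le\xi|\tilde w^-|\ \text{ and }\ |\tilde w^-|\ge(1+a\tau/2)|w^-|. \tag{14}$$

Put $\beta=\eta(1+\xi)$, so that $|Rw|\le\beta|w^-|$. For both values of $\xi$, the choice of $\kappa$ gives $\beta(1+\xi)\le\xi a/2$. In particular $\beta\le a/2$. Since $\tau|A|\le1$,

$$|\tilde w^-|\ge(1+\tau(a-\beta))|w^-|,\qquad|\tilde w^+|\le(\xi+\tau\beta)|w^-|.$$

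These inequalities imply (14).

By (9) and (11), a trapped run satisfies

$$v_{k+1}=v_k-\tau_k(A+R_k)v_k,\qquad\tau_k=(1+O(\eta))\alpha_k\omega_k,\quad\tau_k\le\eta . \tag{15}$$

Thus $|v_{k+1}|\ge(1-C\tau_k)|v_k|$, and $v_k\to0$ forces $\sum\tau_k=\infty$. If $|v_k^+|\le\kappa^{-1}|v_k^-|$ for some $k$, then (14) makes $|v_j^-|$ positive and nondecreasing for $j\ge k$. This contradicts $v_j\to0$ and proves (a).

For (b), equation (9) gives

$$\Delta_{k+1}=\Delta_k-\alpha_k\bar\omega(x_k,x_k')(A+R)\Delta_k\qquad(K\le k<m).$$

Apply (14) with $\xi=\kappa$ and use (10). □

Under (P2), this lemma will suffice. The next three lemmas deal with (P1), where the steps are not known in advance.

**Lemma 3.5.** *Let (P1) hold. Along a trapped run, $|v_k|$ and $\alpha_k$ are nonincreasing, $\alpha_k\to0$, and*

$$Q_\alpha(x_k)-Q_\alpha(x_{k+1})\ge a\,\alpha_k\omega_k|v_k|^2\qquad(0<\alpha\le\eta). \tag{16}$$

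**Proof.** By Lemma 3.4(a) and Assumption 3.2(b),

$$\langle Av_k,v_k\rangle\ge a\big(|v_k|^2-|v_k^-|^2-|P_0v_k|^2\big)-|A||v_k^-|^2\ge\tfrac34a|v_k|^2 .$$

For small $\eta$, (15) now gives $|v_{k+1}|\le|v_k|$, and (13) gives (16).

For fixed $\alpha\le\eta$, the left side of (5) therefore decreases to $0$. The right side is nondecreasing in $k$ and tends to $\sigma_2\alpha>0$. Each trial step $\alpha\le\eta$ thus fails the test at some iteration, and once it fails it fails at all later ones. □

**Lemma 3.6.** *Let (P1) hold. Suppose that two trapped runs satisfy $\alpha_m,\alpha_m'\le h$ and $|\Delta_m^+|\le|\Delta_m^-|$ at some index $m\ge K$. Then*

$$|\Delta_m|\le C_0\,h\max\{|v_m|,|v_m'|\},$$

*where $C_0$ does not depend on $\eta$, $h$, $m$ or the runs.*

**Proof.** Put $V=\max\{|v_m|,|v_m'|\}$. Let $X(t)$ be the polygonal path that starts at $x_m$ and, for each $k\ge m$ in turn, moves with velocity $v_k$ for a time $\alpha_k$. By Lemma 3.4(a) it is defined for all $t\ge0$, and it stays in $U$. Define $X'(t)$ in the same way from the second run.

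By Lemma 3.5, all steps from index $m$ on are at most $h$ and all speeds are at most $V$. Hence (9) and (11) give

$$|\dot X-v(X)|\le C\,\omega(X)\,hV,$$

and likewise for $X'$. Put $W=X-X'$ and $\bar\omega(t)=\bar\omega(X(t),X'(t))$. By (9) and (10), for almost every $t$,

$$\dot W=-\bar\omega(t)\big[(A+R(t))W+e(t)\big],\qquad|R(t)|\le\eta,\quad|e(t)|\le C_1hV .$$

Also $\int_0^\infty\bar\omega\,dt=\infty$, by (10), (11) and Lemma 3.4(a).

The Lipschitz function $\psi=|W^-|-\frac12|W^+|$ satisfies $\psi(0)\ge|\Delta_m|/4$. While $\psi>0$ we have $|W|\le3|W^-|$. Since $A$ is positive semidefinite on $(E^-)^\perp$, for $\eta\le a/9$ we then have, almost everywhere,

$$\dot\psi\ge\bar\omega\Big[a|W^-|-\tfrac32\big(\eta|W|+C_1hV\big)\Big]\ge\tfrac12\bar\omega\,\big[a\psi-3C_1hV\big].$$

If $\psi(0)>3C_1hV/a$, then $\psi\to\infty$, which is impossible because $U$ is bounded. The claim follows with $C_0=12C_1/a$. □

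Let $i_0$ be the least integer with $r^{i_0}\le\eta$. For a trapped run and $i\ge i_0$, let $k_i$ be the first index $k\ge K$ with $\alpha_k<r^i$, and put $k_{i_0-1}=K$. By Lemma 3.5 these indices are finite, and $\alpha_k=r^i$ exactly when $k_{i-1}\le k<k_i$.

**Lemma 3.7.** *Let (P1) hold and let $i\ge i_0$. If two trapped runs satisfy $\Delta_K\in E^-$ and $k_j=k_j'$ for $i_0\le j<i$, then $|k_i-k_i'|\le1$.*

**Proof.** By symmetry, it suffices to rule out $k_i'\ge k_i+2$. Suppose that this holds, and put $m=k_i$ and $h=r^i$. The two runs use the same steps before index $m$, while

$$\alpha_m<h=\alpha_m'=\alpha_{m+1}' .$$

Lemma 3.4(b) gives $|\Delta_m^+|\le\kappa|\Delta_m^-|$, so Lemma 3.6 applies. Since $|v_m|\le|v_m'|+C|\Delta_m|$ and $h\le\eta$, we obtain

$$|\Delta_m|\le2C_0h|v_m'| .$$

The subspaces $E^-$ and $(E^-)^\perp$ are invariant under $A$. Both parts of Lemma 3.4 therefore give

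$$|\langle Av_m',\Delta_m\rangle|\le2\kappa|A||v_m'||\Delta_m| .$$

As $\kappa=O(\eta)$, equation (13) yields

$$|Q_h(x_m)-Q_h(x_m')|=O(\eta)\,h\,\omega_m'|v_m'|^2 .$$

On the other hand, (16) gives $Q_h(x_m')-Q_h(x_{m+1}')\ge a\,h\,\omega_m'|v_m'|^2$. For small $\eta$ we conclude that

$$Q_h(x_m)\ge Q_h(x_{m+1}')\ge T_{m+1}(h)\ge T_m(h).$$

So $h$ passes the test at $x_m$, which contradicts $\alpha_m<h$. □

**Lemma 3.8.** *Under (P1) or (P2), every set $S_K$ is null.*

**Proof.** Let $L$ be a translate of $E^-$, and put $q=\dim E^-\ge1$. By Fubini's theorem it suffices to show that $S_K\cap L$ is null in $L$.

Under (P2), all trapped runs use the same steps. If $S_K\cap L$ contained two points, Lemma 3.4 would give $|\Delta_m|\to\infty$. Hence it contains at most one.

Under (P1), fix $i\ge i_0$ and classify the points of $S_K\cap L$ by $(k_{i_0},\dots,k_i)$. By Lemma 3.7 there are at most $2^{i-i_0+1}$ classes. Two runs in one class use the same steps before index $m=k_i$, and both reject $r^i$ at index $m$. By (5) and (12),

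$$|v_m|^2,\ |v_m'|^2\le2\sigma_2r^i .$$

Lemmas 3.4(b) and 3.6 now give

$$|\Delta_K|\le|\Delta_m|\le C_0\sqrt{2\sigma_2}\;r^{3i/2}.$$

The $q$-dimensional measure of $S_K\cap L$ is therefore at most $C(2r^{3q/2})^i$. This tends to zero as $i\to\infty$, because $r<2^{-2/3}$. □

**Theorem 3.9.** *Let Assumption 3.1 and either (P1) or (P2) hold. Let $\mu$ be regular, which excludes at most countably many values. Then for almost every $x_0$ the run is infinite and, if it is bounded, either $\|F_k\|\to0$ or $x_k$ converges to a stationary point $\hat x$ with $F(\hat x)\ne0$. In the second case:*

*(a) if the gradient error bound holds at $\hat x$, then $\hat x$ is a local minimizer of $\|F\|$;*

*(b) under (P2), $\nabla^2\phi(\hat x)$ is positive semidefinite.*

**Proof.** Under (P2), let $\Sigma$ be the set of all strict saddles. Otherwise let $\Sigma$ be the set of strict saddles at which the gradient error bound holds.

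We first verify Assumption 3.2 at each $\hat x\in\Sigma$. Take $\nu=0$ and

$$A=-Dv(\hat x)=M(\hat x)^{-1}\nabla^2\phi(\hat x).$$

Since $N(\hat x,0)$ is a positive multiple of $M(\hat x)$, the operator $A$ is self-adjoint, and it has a negative eigenvalue. Part (a) holds on a small ball $U$ centred at $\hat x$, by continuity. For part (b), let $\bar x$ be a point of $Z$ nearest to $x$. As $x\to\hat x$,

$$v(x)=-A(x-\bar x)+o(\|x-\bar x\|),$$

and the gradient error bound gives $\|x-\bar x\|=O(\|v(x)\|)$. Hence $P_0v(x)=o(\|v(x)\|)$.

Each point of $\Sigma$ thus has a ball $U$ to which Lemma 3.8 applies. Countably many of these balls cover $\Sigma$. Let $Y$ be the union of $Z$ and all the sets $S_K$ belonging to these balls. Then $Y$ is null. A run that stops meets $Z$. By Lemmas 3.1 and 3.2, an infinite run converging to a point of $\Sigma$ is eventually trapped in one of the balls, so it also meets $Y$. By Lemma 3.3, almost every run does neither. Together with Lemma 3.1, this proves the stated alternative and (b).

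In case (a), we now know that $H=\nabla^2\phi(\hat x)$ is positive semidefinite. For $x$ near $\hat x$, put $w=x-\bar x$ with $\bar x$ as above. By (6), $\phi(\bar x)=\phi(\hat x)$. Since $g(x)=Hw+o(\|w\|)$, the gradient error bound gives

$$c\|w\|^2\le\|Hw\|^2\le\|H\|\,w^THw .$$

Therefore $\phi(x)-\phi(\hat x)=\frac12w^THw+o(\|w\|^2)\ge0$ near $\hat x$. □

**Remark 3.1.** The error bound cannot be omitted from (a). Let $F(x)=x^3+1$ on $\mathbf R$. For small $x_k>0$, both $v_k$ and $s_k$ are $O(x_k^2)$, and $v_k<0$. So (2) fails, $d_k=v_k$, and $0<x_{k+1}<x_k$. By Lemma 3.1, every small positive starting point leads to $0$, which is not a local minimizer.

## 4. Biquadratic convergence

**Definition 4.1.** The *local error bound* holds at $x^*\in X^*$ if $\|F(x)\|\ge c_*\,\mathrm{dist}(x,X^*)$ for some $c_*>0$ and all $x$ near $x^*$.

We say that $x_k\to x_\infty$ *biquadratically* if $\|x_{k+1}-x_\infty\|\le C\|x_k-x_\infty\|^4$ for all large $k$.

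The rate in the next lemma is that of [19, 3], and its first step is closely related to the rank result of Behling and Iusem [4]. We include a proof because we need a form that does not assume convergence of the run.

**Lemma 4.1.** *If an infinite run accumulates at a root $x^*$ where the local error bound holds, then it converges biquadratically to a root.*

**Proof.** Let $\bar x$ be a root near $x^*$, and let $u\perp\ker J(\bar x)$. For small $t>0$, choose a root $y_t$ nearest to $\bar x+tu$. Then $\|y_t-\bar x\|\le2t\|u\|$ and $J(\bar x)(y_t-\bar x)=O(t^2)$. So $(y_t-\bar x)/t$ has a cluster point $w\in\ker J(\bar x)$ as $t\to0$. Dividing the error bound at $\bar x+tu$ by $t$ and passing to the limit gives

$$\|J(\bar x)u\|\ge c_*\|u-w\|\ge c_*\|u\| .$$

Every nonzero singular value of $J(\bar x)$ is thus at least $c_*$.

Now let $x$ be near $x^*$ with $e=\mathrm{dist}(x,X^*)>0$, and write $J,B,\lambda$ for the values at $x$. By Weyl's inequality, each singular value $\varsigma$ of $J$ is either $O(e)$ or at least $c_*/2$. Also $\mu c_*e\le\lambda\le Ce$. Hence

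$$\|B\|=\max_\varsigma\frac{\varsigma}{\varsigma^2+\lambda}=O(1),\qquad\|(I-JB)J\|=\max_\varsigma\frac{\lambda\varsigma}{\varsigma^2+\lambda}=O(e),\qquad\|I-JB\|\le1 .$$

Suppose that $\|y-x\|=O(e)$. Let $\bar y$ be a root nearest to $y$, and put $e_y=\|y-\bar y\|$. Then $F(y)=J(y-\bar y)+O(e\,e_y)$. The point $\tilde y=y-BF(y)$ satisfies $\|\tilde y-y\|=O(e_y)$ and

$$F(\tilde y)=(I-JB)F(y)+O(e\,e_y)=O(e\,e_y).$$

Three applications of this estimate and the error bound, starting from $y=x$, give

$$\|s(x)\|\le Ce,\qquad c_*\,\mathrm{dist}(x+s(x),X^*)\le\|F(x+s(x))\|\le Ce^4 .$$

In a small ball about $x^*$, test (2) therefore succeeds and $e_k=\mathrm{dist}(x_k,X^*)$ is at least halved at each iteration. From an iterate $x_k$ sufficiently close to $x^*$, the run moves a total distance of at most $2Ce_k$. It thus stays in the ball and converges to a root $x_\infty$. Finally,

$$\|x_{k+1}-x_\infty\|\le2Ce_{k+1}=O(e_k^4)=O(\|x_k-x_\infty\|^4).\qquad\square$$

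**Theorem 4.2.** *In addition to the hypotheses of Theorem 3.9, suppose that:*

- *$\|F(x)\|\to\infty$ as $\|x\|\to\infty$;*
- *the local error bound holds at every root;*
- *every point of $Z\setminus X^*$ is a strict saddle and, unless (P2) holds, satisfies the gradient error bound.*

*Then, for almost every $x_0$, Algorithm 2.1 converges biquadratically to a root.*

**Proof.** Since $\|F_k\|^2\le\|F_0\|^2\prod_j(1+\epsilon_j)$, every run is bounded. Theorem 3.9 gives $\|F_k\|\to0$ for almost every $x_0$. Such a run accumulates at a root, and Lemma 4.1 applies. □

## 5. Complex polynomial equations

We identify $\mathbf C^n$ with $\mathbf R^{2n}$, so that the transposed Jacobian becomes the conjugate transpose. In this section $|\cdot|$ is the complex modulus. For a polynomial $f$ in one variable,

$$g=\overline{f'}f,\qquad B=\frac{\overline{f'}}{|f'|^2+\lambda},\qquad v=-Bf .$$

Theorem 4.2 does not cover all such polynomials, because $\nabla^2\phi$ vanishes at a multiple zero of $f'$. It also excludes some values of $\mu$. The next two lemmas remove both restrictions.

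**Lemma 5.1.** *For a complex polynomial $f$ of degree at least two, every $\mu>0$ is regular.*

**Proof.** By the maximum principle for $f$, the set $\{|f|>1\}$ has no bounded component. It is therefore connected and contains all large $z$. By the maximum principle for $1/f$, each component of $\{0<|f|<1\}$ has a root on its boundary, and so contains a punctured disc about that root. It suffices to examine the maps (8) near infinity and near each root.

Put $z^{(0)}=z$ and $z^{(j+1)}=z^{(j)}-B(z)f(z^{(j)})$. Each map has the form

$$G(z)=(1-\alpha)z+\alpha z^{(j)},\qquad j\in\{1,3\},\quad0<\alpha\le1 .$$

At infinity, let $m=\deg f$. Since $\lambda$ is bounded, $B(z)f(z)/z\to\beta:=1/m$. At a root, translated to $0$, write $f(z)=c_0z^m(1+bz+\cdots)$ with $c_0\ne0$. If $m\ge2$, then $B(z)f(z)/z\to\beta$, where $\beta=2|c_0|/(4|c_0|+\mu)$ for $m=2$ and $\beta=0$ for $m\ge3$. In these cases $0\le\beta\le\frac12$ and $z^{(j)}/z\to t_j$, where

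$$t_0=1,\qquad t_{j+1}=t_j-\beta t_j^m>0 .$$

So $G(z)/z$ has a positive limit.

At a simple root, put $\chi=\mu/|c_0|$. Then $c_0B(z)=1-2bz-\chi|z|+O(|z|^2)$, and induction gives

$$z^{(j)}=z\,(bz+\chi|z|)(2bz+\chi|z|)^{j-1}+O(|z|^{j+2})\qquad(j\ge1).$$

For $\alpha<1$ it follows that $G(z)/z\to1-\alpha$. For $\alpha=1$ the displayed expression is the expansion of $G$.

In every case, therefore,

$$G(\varrho e^{\mathrm i\theta})=\varrho^{\,q}\big(P(e^{\mathrm i\theta})+o(1)\big)$$

uniformly in $\theta$, as $\varrho\to0$ or $\varrho\to\infty$. Here $q\ge1$ and $P(w)=\sum_{l\ge1}p_lw^l$ is a nonzero polynomial. The map $G_0(\varrho e^{\mathrm i\theta})=\varrho^qP(e^{\mathrm i\theta})$ has Jacobian determinant $q\varrho^{2q-2}\operatorname{Im}(\overline P\,\partial_\theta P)$. Its mean over $\theta$ is $q\varrho^{2q-2}\sum l|p_l|^2>0$. So $G_0$ is a diffeomorphism near some closed disc that does not contain $0$.

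On that disc the maps $t^{-q}G(tz)$ converge uniformly to $G_0$, as $t\to0$ or $t\to\infty$ respectively. By stability of the winding number, their images eventually contain an open set. The image under $G$ of the component in question thus has positive measure. By Sard's theorem, $\det DG$ does not vanish identically there. □

**Lemma 5.2.** *Let $f$ be a nonconstant polynomial with $f'(\hat z)=0\ne f(\hat z)$, and let (P1) or (P2) hold. Then the starting points whose runs converge to $\hat z$ form a null set.*

**Proof.** After a translation and a rotation, we may assume that $\hat z=0$ and

$$f(z)=f(0)(1+bz^p+\cdots),\qquad b>0,\quad p\ge2 .$$

We have $v=-u\,\overline{f'/f}$, where $u=|f|^2/(|f'|^2+\lambda)$ is positive and $C^1$ near $0$. Hence, for some $c_1>0$,

$$v(z)=-c_1\bar z^{\,p-1}+O(|z|^p),\qquad Dv(z)w=-c_1(p-1)\bar z^{\,p-2}\bar w+O(|z|^{p-1}|w|). \tag{17}$$

Consider an infinite run $z_k=|z_k|e^{\mathrm i\theta_k}\to0$. By Lemma 3.1 and (17),

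$$z_{k+1}/z_k=1-\tau_k\big(e^{-\mathrm ip\theta_k}+o(1)\big),\qquad\tau_k=c_1\alpha_k|z_k|^{p-2}\to0 .$$

Since $z_k\to0$, we have $\sum\tau_k=\infty$. The arguments can be chosen so that $\theta_{k+1}-\theta_k=\tau_k(\sin p\theta_k+o(1))$. Then

$$\cos p\theta_{k+1}-\cos p\theta_k=-p\tau_k\big(\sin^2p\theta_k+o(1)\big). \tag{18}$$

By (7), for large $k$,

$$0<\phi(z_k)-\phi(0)=b|f(0)|^2|z_k|^p\big(\cos p\theta_k+o(1)\big),$$

so $\cos p\theta_k\ge-\frac12$ eventually.

Fix $\delta>0$. If $\cos p\theta_k\le1-\delta$ at a sufficiently large index, then (18) shows that this quantity drops by at least $c\tau_j$ at every later index $j$. This is impossible, because $\sum\tau_j=\infty$. Thus $\cos p\theta_k\to1$. Since $\theta_{k+1}-\theta_k\to0$, the arguments converge to a multiple of $2\pi/p$.

There are $p$ possible limiting directions. A rotation by a multiple of $2\pi/p$ preserves the form of (17), so it suffices to treat $\theta_k\to0$. The norm used in Assumption 3.2 is here a constant multiple of the modulus. By (17), that assumption holds with $\nu=p-2$, with $A$ a positive multiple of $w\mapsto\bar w$, and with

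$$U=\{z:0<|z|<\delta,\ |\arg z|<\delta\}$$

for sufficiently small $\delta$. Indeed, $A$ has one positive and one negative eigenvalue, and $P_0=0$.

By Lemmas 3.1 and 3.2, the run is eventually trapped in $U$. Lemmas 3.8, 5.1 and 3.3 show that the corresponding starting points form a null set. By the last two of these lemmas, so do the starting points whose runs stop at $\hat z$. □

**Theorem 5.3.** *Let $f$ be a nonconstant complex polynomial in one variable, let $\mu>0$ be arbitrary, and let (P1) or (P2) hold. For almost every $z_0\in\mathbf C$, Algorithm 2.1 converges to a root of $f$. If that root is simple, the convergence is biquadratic.*

**Proof.** Every run is bounded, because $|f(z_k)|$ is bounded. There are finitely many stationary points that are not roots, and none if $\deg f=1$. By Lemmas 3.1 and 5.2, almost every run either stops at a root or satisfies $f(z_k)\to0$.

Where $0<|f|\le1$, we have $|B|\le1/(2\sqrt{\mu|f|})$ and $|1-Bf'|\le1$. In the notation of Lemma 5.1, Taylor's formula and induction on $j\le3$ give

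$$|z^{(j)}-z|=O(|f(z)|^{1/2}),\qquad|f(z^{(j)})|=O(|f(z)|).$$

So $f(z_k)\to0$ implies $z_{k+1}-z_k\to0$. All accumulation points belong to the finite set of roots, and hence the run converges. The local error bound holds at a simple root, so Lemma 4.1 gives the rate. □

**Remark 5.1.** Theorem 5.3 covers the parameter values chosen in [3], including $\mu=10^{-4}$. The exceptional set can be nonempty: for $f(z)=z^2+1$, a real starting point produces only real iterates.

We finish with systems. The growth condition below holds, for example, if every component has degree at least two and the leading homogeneous parts have no common zero other than $0$.

**Theorem 5.4.** *Let $P:\mathbf C^n\to\mathbf C^n$ be a polynomial map with $\|P(z)\|/\|z\|\to\infty$ as $\|z\|\to\infty$, and let (P1) or (P2) hold. For almost every $(D,b)\in\mathbf C^{n\times n}\times\mathbf C^n$, the map $F(z)=P(z)+Dz+b$ has the following property. For all but countably many $\mu$, Algorithm 2.1 converges biquadratically to a root of $F$ from almost every starting point.*

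**Proof.** We check the hypotheses of Theorem 4.2. Clearly $\|F(z)\|\to\infty$ as $\|z\|\to\infty$. By Sard's theorem, for each $D$ and almost every $b$, all roots have nonsingular Jacobian. They therefore satisfy the local error bound.

On the open set where $F(z)\ne0$, consider the map $(z,D,b)\mapsto g=F'(z)^*F(z)$. A variation $\delta D$ combined with $\delta b=-\delta D\,z$ leaves $F(z)$ unchanged. It changes $g$ by $(\delta D)^*F(z)$, which can be any vector. The map is thus a submersion. By the parametric transversality theorem, for almost every $(D,b)$ the Hessian of $\phi$ is nonsingular at every point of $Z\setminus X^*$. In particular, the gradient error bound holds there.

At such a point, $F'(z)^*F(z)=0$ with $F(z)\neq0$, so there is $u\ne0$ with $F'(z)u=0$. The second derivative of $\phi$ in the direction $e^{\mathrm i\theta}u$ equals

$$\operatorname{Re}\big(e^{2\mathrm i\theta}F(z)^*F''(z)[u,u]\big),$$

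which cannot be positive for all $\theta$. The Hessian is therefore nonsingular and not positive definite, so the point is a strict saddle. Theorem 4.2 now applies. □

## Conclusions

For analytic systems, and under (P1) or (P2), the unmodified method of Amini and Rostami satisfies a stronger global theorem than stationarity along a subsequence. For all but countably many $\mu$, almost every run avoids the strict saddles at which the gradient error bound holds. Under (P2) it avoids all strict saddles. For complex polynomials in one variable, the method reaches a root from almost every starting point for every $\mu$, with order four at simple roots.

The results are asymptotic and give no bound on the time spent near a saddle. We have not determined whether the condition $r<2^{-2/3}$ in (P1) is necessary, or whether (P1) suffices at every strict saddle without the gradient error bound.
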